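# Fourier Set Query for an Unknown Set with a Short Description: O(k) Adaptive Samples at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier set query algorithm is given $k$ frequencies and estimates the coefficients of a signal $x\in\mathbb C^n$ on them. At constant accuracy, $O(k)$ samples suffice. We show that the set does not have to be given if it has a short description.

Let $\mathcal F$ be any family of $M$ sets of size at most $k$, and suppose $\log(nM)/\epsilon\le k^c$ for a small absolute constant $c>0$. We give an adaptive algorithm that takes $O(k(\epsilon^{-5}+\log(1/\delta)))$ samples. It outputs a vector $x'$, supported on a member of $\mathcal F$, such that with probability $9/10$
$$\|x'-\hat x\|_2^2\le(1+\epsilon)\min_{S\in\mathcal F}\|\hat x_{\bar S}\|_2^2+\delta\|\hat x\|_2^2 .$$
For constant $\epsilon,\delta$ this sample bound is optimal. The running time is polynomial in $n$ and $M$. The same method gives a sparse Fourier transform with $O(k)$ samples at constant accuracy, with no family, when $\log n\le k^c$ and the signal is concentrated on $n/k^{1-c}$ entries.

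## 1 Introduction

In imaging, spectroscopy and radar, every sample of a signal has a physical cost. The number of samples needed to compute a Fourier transform is therefore as important as the running time. When the spectrum is dominated by $k$ unknown frequencies, $O(k\log n)$ samples suffice [IK14, K17]. Even adaptive algorithms need $\Omega(k\log(n/k)/\log\log n)$ samples [HIKP12].

The set query problem removes the search for the frequencies. It was introduced by Price [P11] and moved to the Fourier setting by Kapralov [K17]. The algorithm receives a set $S$ of size $k$ and must output $x'$ with
$$\|(x'-\hat x)_S\|_2^2\le\epsilon\|\hat x_{\bar S}\|_2^2+\text{a small additive term}.$$
Kapralov achieves this with $O(k/\epsilon)$ samples at polynomial signal-to-noise ratio. Gao, Song and Sun [GSS22] give an algorithm with $O(\epsilon^{-1}k\log(n/\delta))$ samples and time.

One rarely knows the set exactly. More often one knows its form: the harmonics of a few unknown pitches, a few unknown bands, or an unknown dilate of a template. Such a set is described by far fewer than $k$ bits. This raises the following question.

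*Is a set with a short description as cheap as a set that is given?*

For Gaussian measurements, $M$ possible supports cost $O(k+\log M)$ measurements [BCDH10]. Fourier samples behave differently. A signal with $k$ frequencies can vanish on all but a $1/k$ fraction of its entries, so each informative sample may cost $k$ wasted ones. Cevher, Kapralov, Scarlett and Zandieh [CKSZ17] overcame this for unions of intervals by sampling adaptively. Their method relies on the intervals.

We answer the question for every family with $\log(nM)\le k^c$, at constant accuracy.

| Reference | What is known in advance | Samples |
|---|---|---|
| [IK14, K17] | only $k$ | $k\log n$ |
| [GSS22] | the set | $k\log n$ |
| [K17] | the set | $k$ |
| [CKSZ17] | the set consists of $k_0$ equal intervals | $(k+k_0\log(1+k_0)\log n)(\log\log n)^{O(1)}$ |
| Theorem 3.2 | the set lies in a given family, $\log(nM)\le k^c$ | $k$ |
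| Theorem 3.3 | $x$ is concentrated on $n/k^{1-c}$ entries, $\log n\le k^c$ | $k$ |

*Table 1: Sample complexity at constant accuracy and constant signal-to-noise ratio.*

Our contributions are as follows.

- We prove the optimal bound $O(k)$ for all such families. Examples are unions of $r$ arithmetic progressions and the first $k$ values of a polynomial of degree $r$, provided $r\log n\ll k^c$.
- We prove the same bound for signals concentrated in time, such as pulse trains with unknown periods. This algorithm needs no family and runs in polynomial time.
- We show that both results need adaptivity, and that the first is false on the Boolean cube.

**Roadmap.** Section 2 discusses related work. Section 3 defines the problem and states the theorems. Section 4 outlines the method, and Section 5 collects notation and tools. Section 6 contains the algorithm, its analysis and the lower bounds. Section 7 concludes.

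## 2 Related Work

**Sparse Fourier transform.** Fast algorithms for general sparse spectra hash frequencies into bins with filters [HIKP12, IK14, K17]. See [CL26] for recent nonadaptive work in every dimension. Our algorithm uses no filters.

**Structured sparsity.** Model-based compressed sensing [BCDH10] treats general families of supports with general linear measurements. The closest work with Fourier samples is [CKSZ17]. The idea of first finding where the energy lies in time and then sampling there is theirs, as is the nonadaptive lower bound. Kapralov [K17] names the model-based sparse Fourier transform as a direction for further work. We know of no published $o(k\log n)$ bound that covers all families of size $n$.

**Additive structure.** Several ingredients come from elsewhere.

- Popular sums and the $U^2$ norm are standard in additive combinatorics [TV06].
- Inequality (2) below is in the spirit of Rudin's $\Lambda(4)$ bound for sets with few additive relations [R60].
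- Lemma 6.4 is a bootstrap percolation argument; see [JŁTV12] for the graph version.
- Our walk is a form of product replacement [CLMNO95].
- The use of sums of a few random points as a pairwise independent sample goes back to [GL89].

Algorithmic Balog–Szemerédi–Gowers theorems such as [Pe26] also extract structure from sample and query access to a set. In our setting random elements of the set are the scarce resource, and we must produce them.

## 3 Fourier set query

### 3.1 The problem with an unknown set

A *sample* is one entry of $x$. An algorithm is *adaptive* if the positions it reads may depend on earlier values. In the statements of this section, $\hat x$ is the unitary Fourier transform and $n\ge2$. We write $\mathrm{Err}(x,s)$ for the $\ell_2$ distance from $x$ to the vectors with at most $s$ nonzero entries.

**Definition 3.1 (Main problem).** We are given $\epsilon,\delta\in(0,1/2]$, sample access to $x\in\mathbb C^n$, and a family $\mathcal F$ of $M$ subsets of $\mathbb Z_n$, each of size at most $k\le n$. The goal is to output $S'\in\mathcal F$ and $x'$ supported on $S'$ with
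$$\|x'-\hat x\|_2^2\le(1+\epsilon)\min_{S\in\mathcal F}\|\hat x_{\bar S}\|_2^2+\delta\|\hat x\|_2^2 .$$

Subtracting $\|\hat x_{\overline{S'}}\|_2^2$ gives $\|(x'-\hat x)_{S'}\|_2^2\le\epsilon\|\hat x_{\overline{S'}}\|_2^2+\delta\|\hat x\|_2^2$. So the case $M=1$ is Fourier set query.

### 3.2 Our results

**Theorem 3.2 (Main result).** There is an adaptive algorithm that solves the problem of Definition 3.1 with probability $9/10$, using
$$O\big(k(\epsilon^{-5}+\log(1/\delta))\big)+(\log(nM)/\epsilon)^{O(1)}\log(1/\delta)$$
samples and $\mathrm{poly}(n,M,1/\epsilon,\log(1/\delta))$ time. The second term is absorbed by the first when $\log(nM)/\epsilon\le k^c$, for an absolute constant $c>0$.

**Theorem 3.3 (Signals concentrated in time).** Let $1\le K\le k\le n$ and $\epsilon\in(0,1/2]$. There is an adaptive algorithm that takes $O(k\epsilon^{-5})+(K\log n/\epsilon)^{O(1)}$ samples and runs in time $n(K\log n/\epsilon)^{O(1)}$. With probability $9/10$ it outputs a $k$-sparse $x'$ such that
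$$\|x'-\hat x\|_2\le \mathrm{Err}(\hat x,k)+O(1)\cdot\mathrm{Err}(x,Kn/k)+\epsilon\|x\|_2 .$$

Running times count arithmetic operations. We have not optimized any exponent.

## 4 Technique Overview

To choose among $M$ candidates, it is enough to estimate $M$ inner products between $x$ and known functions with $O(k)$ frequencies.

**Technique I: flat part and peaks.** Call the largest $(\log M)/k$ fraction of the entries the *peaks*. The other entries are small enough that $O(k)$ uniform samples handle all $M$ inner products. The difficulty lies in the tall peaks, which $O(k)$ uniform samples may hit only a few times.

**Technique II: peaks generate peaks.** A set of peaks splits into two parts. The first has few solutions of $t+a+b+c=0$, so it correlates with no function of $k$ frequencies. In the second, every point lies in many solutions. Given three such peaks $a,b,c$, it is worth looking at $-a-b-c$.

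**Technique III: moving a window.** We list the structured peaks in a few translates of a random three-dimensional progression. Lists for three translates give the list for a fourth, at a cost that does not grow with $k$. Every peak has many representations, so a few omissions do not spread. After logarithmically many steps, the translate is close enough to uniform to serve as a fresh sample.

**Technique IV: removing the last logarithm.** Building the first lists directly would cost $k$ times a logarithmic factor. We therefore divide the peaks into levels by height. On each level, either the structure is strong enough to be found at a discount, or it comes from popular sums, which a birthday argument finds at a discount. The discounted costs form a convergent series. A square function inequality shows that the errors of the levels also add up without loss.

## 5 Preliminary

### 5.1 Notations

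All guarantees are homogeneous, so from now on we normalize by averages. On a cyclic group, $\mu$ is the uniform probability measure and $\chi_f$ is the character of frequency $f$. We write
$$\langle x,y\rangle=\mathbb E_t\,x(t)\overline{y(t)},\quad \|x\|^2=\langle x,x\rangle,\quad \|x\|_{L^1}=\mathbb E_t|x(t)|,\quad \hat x_f=\langle x,\chi_f\rangle,$$
and $(v*w)(g)=\mathbb E_t\,v(t)w(g-t)$. Spectra carry the usual $\ell_q$ norms, so $\|\hat x\|_2=\|x\|$. Put $\|v\|_U=\|\hat v\|_4$. A set $A$ is *symmetric* if $A=-A$.

### 5.2 Technical tools

**Fact 5.1.** The following are standard.

(a) If $|S|\le k$, then $\|\hat v_S\|_2\le k^{1/4}\|v\|_U$ and $\|\hat v_S\|_2^2\le k\,\mu(\mathrm{supp}\,v)\|v\|^2$.

(b) If $|v|\le w$ pointwise, then $\|v\|_U\le\|w\|_U$.

(c) If $v$ is real and even, then $\hat v$ is real and $\|v\|_U^4=\|v*v\|^2=\mathbb E_{t+a+b+c=0}\,v(t)v(a)v(b)v(c)$.

(d) (Median of means.) The mean of a variable with second moment at most $V$ can be estimated within $\lambda$, with failure probability $\beta$, from $O(\lceil V/\lambda^2\rceil\log(1/\beta))$ independent copies.

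(e) If pairwise independent events have total probability at least $\lambda$, then fewer than $\lambda/2$ of them occur with probability at most $4/\lambda$.

The next lemma lets us work modulo a large prime.

**Lemma 5.2.** Let $p\ge n$ and define $X(s)=x(\lfloor ns/p\rfloor)$ for $0\le s<p$. For every integer $|f|\le n/2$,
$$|\hat X_f-\gamma_f\hat x_f|=O(n/p)\|x\|,\qquad\text{where }\gamma_f=\int_0^1e^{-2\pi \mathbf{i} f\theta/n}\,d\theta\text{ and }|\gamma_f|\ge 2/\pi .$$
Each entry of $x$ is repeated at most $2p/n$ times, so $\|X\|^2\le2\|x\|^2$.

*Proof.* The coefficient of $x(t)$ in $\hat X_f$ is a Riemann sum of mesh $1/p$ for $\int_{t/n}^{(t+1)/n}e^{-2\pi\mathbf{i} f\theta}d\theta=\gamma_f\overline{\chi_f(t)}/n$. The integrand has modulus one and total variation at most $\pi$. The error is thus $O(1/p)$ for each $t$. ∎

Until Section 6.4 the group is $\mathbb Z_p$, with $p$ prime.

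### 5.3 Rich sets

**Definition 5.3.** A symmetric set $C$ is *$\rho$-rich* if every $t\in C$ has a function $m_t:\mathbb Z_p^2\to[0,1]$ with the following properties, where $c=-t-a-b$.

1. $m_t(a,b)=0$ unless $a,b,c\in C$.
2. The conditional mean of $m_t$, given any one of $a,b,c$, is at most $\rho$.
3. $\mathbb E_{a,b}\,m_t(a,b)=\rho^2/3$.

**Lemma 5.4 (Peeling).** For every $\rho>0$, every symmetric set splits into a $\rho$-rich set $C$ and a symmetric set $N$ with the following property. Let $v\ge0$ be even and supported on $N$. If $v*v\le\beta$ outside a set $\Delta$, then
$$\|v\|_U^4\le4\rho^2\|v\|_{L^1}\|v\|_\infty^3+12\rho\beta\|v\|_{L^1}\|v\|_\infty+12\|1_\Delta\,(v*v)\|^2. \tag{1}$$
In every case,
$$\|v\|_U^2\le13\sqrt\rho\,\|v\|^2. \tag{2}$$

*Proof.* While some point $t$ of the current set has no function $m_t$, move $t$ and $-t$ to $N$. By symmetry, $-t$ has no such function either. What remains is $\rho$-rich.

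When $t$ is removed, take a function $m$ of largest mean subject to conditions 1 and 2 for the current set. Its mean is less than $\rho^2/3$. Let $Z_t$ be the set of points at which one of the three conditional means equals $\rho$. Then $\mu(Z_t)\le\rho$.

Let $Y_t$ be the set of pairs $(a,b)$ for which $a,b,c$ are in the current set and outside $Z_t$. By maximality $m=1$ on $Y_t$, so $Y_t$ has measure at most $\rho^2$.

In any zero-sum quadruple from $N$, let $t$ be an entry that was removed first. The other three entries either form a member of $Y_t$ or meet $Z_t$. By Fact 5.1(c),
$$\|v\|_U^4\le4\,\mathbb E\big[1_{Y_t}(a,b)\,v(t)v(a)v(b)v(c)\big]+12\,\mathbb E\big[1_{Z_t}(a)\,v(t)v(a)\,(v*v)(t+a)\big].$$
For (1), bound $v(a),v(b),v(c)$ by $\|v\|_\infty$ in the first term. Split the second term according to whether $t+a\in\Delta$, and drop $1_{Z_t}$ when it is.

For (2), apply Cauchy–Schwarz to each term, grouping the indicator with $v(t)$. This gives $\|v\|_U^4\le4\rho\|v\|^4+12\sqrt\rho\,\|v\|^2\|v\|_U^2$, which implies (2). ∎

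### 5.4 Windows and lists

Let $\sigma\in\mathbb Z_p^3$ be uniform and let $Q_L=\{-L,\dots,L\}^3$. We always assume $p>8L^2$. The *window* with base $s$ and radius $L$ assigns the point $s+\sigma\cdot i$ to each index $i\in Q_L$. For a set $C$, write
$$C[s,L]=\{i\in Q_L: s+\sigma\cdot i\in C\}.$$
A *frame* is a uniformly random quadruple of bases $(s_1,s_2,s_3,s_4)$ with sum zero, independent of $\sigma$.

Fix a $\rho$-rich set $C$ with $\mu(C)\le D\rho$, where $D\ge1$. Fix also a symmetric set $\Gamma\supseteq C$. The algorithm can test membership in $\Gamma$, but it does not know $C$. Put $h=\rho|Q_L|$, and assume that $h$ exceeds both $D$ and a large absolute constant.

**Definition 5.5.** A *list* for a window is a subset of $\Gamma[s,L]$. It is *complete* if it omits at most $\sqrt h$ indices of $C[s,L]$. Given lists $P_1,P_2,P_3$ of radius $L$ for $s_1,s_2,s_3$, a *step* outputs the list
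$$\Gamma[s_4,2L]\cap\big(-(P_1+P_2+P_3)\big).$$

A step needs at most $|P_1||P_2||P_3|$ membership tests. Since $C$ and $\Gamma$ are symmetric, negating the indices turns a complete list for $s$ into a complete list for $-s$.

## 6 Analysis of the Fourier Set Query Algorithm

Section 6.1 decides which peaks must be found. Section 6.2 shows how to start and update their lists. Section 6.3 turns the lists into an estimate, and Section 6.4 proves the theorems.

### 6.1 Splitting the peaks into levels

Fix $k,K\ge1$ and $\eta\in(0,1/2]$, and put $\tau=\eta^4/k$. Let $D_0$ be a large absolute constant. Define $r_j$ and $D_j$ for $j\ge1$ by
$$D_{j-1}=r_j^{199},\qquad D_j=r_j^{200}.$$
Taking $D_0$ large makes $\sum_jr_j^{-1/2}$ as small as we wish. Let $J\ge1$ be the first index with $D_J\ge4K/\eta^4$. Then $J\le D_J=(K/\eta)^{O(1)}$. For now, assume $D_J\tau\le1/4$ and $p\tau\ge2$.

Let $w(t)=\max(|x(t)|,|x(-t)|)$. For the analysis, scale so that $\|w\|=1$. Then $1/2\le\|x\|^2\le1$.

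**Levels.** Order the pairs $\{t,-t\}$ by decreasing $w$, breaking ties in a fixed way. Draw $\lceil1/\tau\rceil$ uniform points. For $0\le j\le J$, let $A_j$ be the initial segment that ends at the sampled point of rank $\lceil D_j\rceil$. Membership in $A_j$ is tested with two samples. By Chebyshev's inequality, except with probability $O(\sum_j1/D_j)$,
$$D_j\tau/4\le\mu(A_j)\le4D_j\tau\ \text{ for all }j,\qquad\text{and hence }w^2\le4/(D_j\tau)\text{ outside }A_j. \tag{3}$$

**Popular sums.** For $j\ge1$, apply Lemma 5.4 to $A_j$ with $\rho=r_j\tau$, obtaining $C_j$ and $N_j$. Let
$$\Delta_j=\{g:(1_{N_j}*1_{N_j})(g)\ge r_j^{196}\tau\}.$$
Then
$$\mu(\Delta_j)\le\frac{\|1_{N_j}\|_U^4}{r_j^{392}\tau^2}\le2704\,r_j^9\tau\le r_j^{10}\tau, \tag{4}$$
where the first step is Markov's inequality and the second follows from (2) and (3).

Draw $\lceil1/\tau\rceil$ new uniform points, and let $T$ consist of these points and their negatives. Put $\Gamma_j=A_j+(T\cap A_j)$. A point of $\Delta_j$ lies outside $\Gamma_j$ with probability at most $\exp(-r_j^{196})$. So with probability $0.999$, (3) holds together with
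$$\mu(\Delta_j\setminus\Gamma_j)\le\tau/r_j\ \text{ for all }j,\qquad |T\cap A_J|=O(D_J). \tag{5}$$
We fix such an outcome. Then $\mu(\Gamma_j)=O(D_J^2\tau)$, and membership in $\Gamma_j$ costs $O(D_J)$ samples.

Apply Lemma 5.4 to $\Delta_j\cap\Gamma_j$ with $\rho=\tau$, obtaining $C_j'$ and $N_j'$. The *isolated* points of level $j$ are
$$I_j=\big\{t\in N_j\setminus A_{j-1}:\ \mu\{a\in A_j:t+a\in C_j'\}\le\tau\big\}.$$
These sets are symmetric and disjoint. Let $I$ be their union. We show that $I$ can be ignored.

**Lemma 6.1.** The function $v_j=w1_{I_j}$ satisfies $\|v_j\|_U^2=O(\sqrt\tau)\,(\|v_j\|^2+r_j^{-1/2})$.

*Proof.* Drop the index $j$. By (3),
$$\|v\|_\infty^2\le4/(r^{199}\tau),\qquad\|v\|_{L^1}\le2r^{100}\sqrt\tau .$$
Thus $\|v\|_{L^1}\|v\|_\infty\le4\sqrt r$, and $v*v\le4r^{-3}$ outside $\Delta$. Now (1) gives
$$\|v\|_U^4\le O(\tau/r)+12\|1_\Delta(v*v)\|^2 .$$
We split $\Delta$ into three parts and use $v*v\le\|v\|^2\le1$.

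**Part 1.** By (5), the set $\Delta\setminus\Gamma$ contributes at most $\tau/r$ to $\|1_\Delta(v*v)\|^2$.

**Part 2.** We have
$$\|1_{C'}(v*v)\|^2\le\|v\|^2\,\mathbb E_{t,a}\big[v(t)v(a)1_{C'}(t+a)\big]\le\tau\|v\|^4,$$
where the second step uses $2v(t)v(a)\le v(t)^2+v(a)^2$ on $I_j\times I_j$ and the definition of $I_j$.

**Part 3.** Put $u=1_{N'}(v*v)$. Hölder's inequality gives
$$\|u\|^2=\sum_f\hat u_f\hat v_f^2\le\|u\|_U\|v\|_U\|v\|.$$
Applying (2) to $u$, we get $\|u\|^2\le13\sqrt\tau\,\|v\|_U^2\|v\|^2$.

Altogether $\|v\|_U^4\le O(\tau/r)+12\tau\|v\|^4+156\sqrt\tau\,\|v\|^2\|v\|_U^2$, which proves the lemma. ∎

**Lemma 6.2.** $\|w1_I\|_U=O(\tau^{1/4})$.

*Proof.* By the triangle inequality, it suffices to treat the levels in one residue class modulo $300$. Let $W$ be the squared $U$-norm of their sum.

Let $j$ be in the class, and let $V$ be the sum of the earlier $v_i$ in the class. For real numbers, $(a+b)^4\le a^4+4a^3b+8a^2b^2+3b^4$. Sum this over all frequencies, then use Cauchy–Schwarz and Fact 5.1(b):
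$$\|V+v_j\|_U^4-\|V\|_U^4\le4\sum_f\hat V_f^3\,(\hat v_j)_f+11\,W\|v_j\|_U^2 .$$
If $V\ne0$, it is supported on $A_i$ with $i=j-300$. Since $(200/199)^{299}\ge4$, we have $D_{j-1}\ge D_i^4$. Hence
$$\sum_f\hat V_f^3\,(\hat v_j)_f\le\|V\|_{L^1}^3\|v_j\|_\infty\le16\tau\sqrt{D_i^3/D_{j-1}}\le16\tau/\sqrt{D_i},$$
where the first step writes the sum as $\langle V*V*V,v_j\rangle$ and the second uses (3).

Summing over the class gives $W^2\le O(\tau)+11W\sum_j\|v_j\|_U^2$. By Lemma 6.1 and $\sum_j\|v_j\|^2\le1$, the last sum is $O(\sqrt\tau)$. Therefore $W=O(\sqrt\tau)$. ∎

### 6.2 Iterative loop analysis

We return to the setting of Section 5.4. Put $c_0=2^{-14}$. Call $i\in C[s_4,2L]$ *firm* if, after any $c_0h$ or fewer indices are deleted from the other three windows, at least $c_0h^2$ triples in $C[s_1,L]\times C[s_2,L]\times C[s_3,L]$ still sum to $-i$. Firm indices of the other windows are defined symmetrically.

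**Lemma 6.3 (One step).** Except with probability $O(D^2/\sqrt h)$ over the frame and $\sigma$, each window has at most $\sqrt h$ indices that are not firm. On this event, a step turns any three complete lists into a complete list, at radius $L$ and at radius $2L$.

*Proof.* Three complete lists omit at most $3\sqrt h\le c_0h$ indices, so a step finds every firm index. It remains to count the other indices.

Fix $i\in Q_{2L}$ and condition on $t=s_4+\sigma\cdot i\in C$. The variables $s_1,s_2,\sigma$ remain independent and uniform. Let $\mathcal T$ be the set of triples in $Q_L^3$ with sum $-i$. Each coordinate allows at least $\binom{L+2}2\ge(2L+1)^2/8$ solutions, so $|\mathcal T|\ge|Q_L|^2/512$.

For $e=(i_1,i_2,i_3)\in\mathcal T$, put
$$a_e=s_1+\sigma\cdot i_1,\qquad b_e=s_2+\sigma\cdot i_2,\qquad m_e=m_t(a_e,b_e).$$
The sum $Y=\sum_em_e$ has mean at least $h^2/1536$.

**Variance.** Consider distinct $e,e'$. If $i_1-i_1'$ and $i_2-i_2'$ are linearly independent over $\mathbb Q$, they are independent modulo $p$. In that case $m_e$ and $m_{e'}$ are independent.

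Otherwise, at least one of the two differences is nonzero, say the first. Then $a_{e'}$ is uniform and independent of $(a_e,b_e)$. Since $m_{e'}\le1_C(a_{e'})$, we get $\mathbb E\,m_em_{e'}\le D\rho^3$.

There are $O(L^3)$ dependent pairs of vectors in $Q_{2L}$. Indeed, there are $O(l^2)$ primitive vectors of sup-norm $l\le2L$, and each has $O(L^2/l^2)$ pairs of multiples in $Q_{2L}$. Hence $\mathrm{Var}\,Y=O(h^2+Dh^3)$. So $Y\ge\mathbb EY/2$ except with probability $O(D/h)$.

**Degrees.** For an index $\nu$ of one of the three windows, let $d_\nu=\sum_{e\ni\nu}m_e$. Given the point at $\nu$, these terms are pairwise independent. By Definition 5.3, their sum has conditional mean $\bar d_\nu\le h$ and conditional variance at most $\bar d_\nu$. Since $(d_\nu-2h)_+\le(d_\nu-\bar d_\nu)^2/h$,
$$\mathbb E\sum_\nu(d_\nu-2h)_+\le3\,\mathbb EY/h .$$
So this sum is at most $\mathbb EY/8$ except with probability $24/h$.

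When both bounds hold, deleting $c_0h$ indices leaves weight at least $\frac38\mathbb EY-2c_0h^2\ge c_0h^2$. As $m_e\le1$, the index $i$ is firm.

The expected size of $C[s_4,2L]$ is at most $8Dh$. So the expected number of indices that are not firm is $O(D^2)$, and Markov's inequality finishes the proof. ∎

Next we give two ways to obtain the first lists.

**Lemma 6.4 (Starting by percolation).** With probability $1-O(D^2/\sqrt h)$, we can find complete lists of radius $L$ for all four windows of a frame. This takes an expected $O(\rho^{-1}\log h)$ membership tests, plus $O(\max_a|\Gamma[s_a,L]|^3)$ further tests.

*Proof.* Let $\kappa$ be a large constant and $q=\kappa/h$. In each of $O(\log h)$ rounds, sample every index of every window independently with probability $q$. List the sampled indices whose points lie in $\Gamma$. Then close the lists: whenever listed indices of three windows have a sum whose negative lies in $Q_L$, test that index of the fourth window, and list it if its point lies in $\Gamma$. The costs are as stated.

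Assume the event of Lemma 6.3. Call the firm indices in $Q_L$ *vertices*. Call a zero-sum choice of one vertex from each window an *edge*. Any three vertices of an edge determine it.

Put $c_1=c_0/12$. Each vertex $\zeta$ lies in a family $E_\zeta$ of $m=\lceil c_1h^2\rceil$ edges that uses every other vertex at most $h$ times. To see this, add edges greedily, avoiding the vertices already used at least $h/2$ times. Before the family is full, at most $6c_1h+3\sqrt h\le c_0h$ indices are avoided or not firm. So firmness supplies another edge.

Fix a vertex $\nu$. We follow a set $F$ of vertices in one window, such that listing any member of $F$ forces $\nu$ to be listed. Initially $F=\{\nu\}$.

**Case 1: $|F|(2q+hq^2)>1/16$.** Then $|F|q=\Omega(1)$. The next round samples a member of $F$ with constant probability.

**Case 2: $|F|(2q+hq^2)\le1/16$.** Designate a second window. Call an edge of $\bigcup_{\zeta\in F}E_\zeta$ *open* if the next round samples its vertices in the two remaining windows. Let $F'$ be the set of designated vertices of the open edges. Listing any member of $F'$ forces $\nu$ to be listed.

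The number $H$ of open edges has mean $|F|mq^2\ge c_1\kappa^2|F|$. The count within one $E_\zeta$ has variance at most $mq^2(1+2\kappa)$. Adding standard deviations,
$$\Pr[H<\mathbb EH/2]\le\frac{4(1+2\kappa)}{c_1\kappa^2}\le\frac14 .$$

Let $H'$ count ordered pairs of distinct open edges with the same designated vertex. Fix an edge $e$ and a vertex $\zeta'\in F$. At most $h$ other edges of $E_{\zeta'}$ contain the designated vertex of $e$. At most two of them share a vertex with $e$ in the two remaining windows, and none shares both. Therefore
$$\mathbb EH'\le|F|(2q+hq^2)\,\mathbb EH\le\mathbb EH/16 .$$
With probability at least $1/2$, we have $|F'|\ge H-H'\ge\mathbb EH/4\ge2|F|$. In that case replace $F$ by $F'$. Otherwise keep $F$.

After at most $\lceil\log_2h\rceil$ doublings we are in Case 1. By a Chernoff bound, $O(\log h)$ rounds list $\nu$ except with probability $h^{-3}$. The expected number of vertices is at most $4Dh\le4h^2$. So all vertices are listed except with probability $4/h$. ∎

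**Lemma 6.5 (Starting from pairs).** Write $r=r_j$, and let $h=\tau|Q_L|=\Theta(r^{42})$. For a uniform base $s$, we can find a list $P$ with $C_j'[s,L]\subseteq P\subseteq\Gamma_j[s,L]$, except with probability $O(1/r)$. This takes an expected $O(1/(r\tau))$ tests for $A_j$, and one test for $\Gamma_j$ per pair of positive answers.

*Proof.* Choose a uniform $s'$. Sample the indices of the windows $(s',L)$ and $(s-s',2L)$ independently with probability $q=1/(rh)$. Keep those whose points lie in $A_j$. List every sum of two kept indices, one from each window, that belongs to $\Gamma_j[s,L]$.

Fix $i\in Q_L$ and condition on $g=s+\sigma\cdot i\in C_j'$. For $i'\in Q_L$, consider the event that both $i'$ and $i-i'$ are kept. These events are pairwise independent. Each has probability at least $r^{196}\tau q^2$, because $g\in\Delta_j$. Their total probability is at least $r^{194}/h$.

By Fact 5.1(e) and (4), the expected number of omitted indices is at most $r^{10}h\cdot4h/r^{194}=O(1/r)$. ∎

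### 6.3 Induction to all the iterations

Put $R=\lceil\frac54\log_2p\rceil$. From now on, $L$ is the least power of two for which $B=|Q_L|$ satisfies
$$\tau B\ge(D_JR/\eta)^{10}. \tag{6}$$

**The walk.** A *state* $(b,d_1,d_2)\in\mathbb Z_p^3$ determines the quadruple
$$(b+d_1,\ b+d_2,\ -b,\ -b-d_1-d_2).$$
For a uniform state this is a frame. Given lists for $b$, $b+d_1$ and $b+d_2$, a step gives a list for $b+d_1+d_2$. We may then replace either $d_1$ or $d_2$ by $d_1+d_2$. Both replacements preserve the uniform distribution on states.

A word $\omega\in\{1,2\}^R$ prescribes $R$ replacements. One more step then reaches a base
$$b_\omega=b+l_\omega d_1+l'_\omega d_2,$$
written in terms of the initial state. The pairs $(l_\omega,l'_\omega)$ form one row of the Stern–Brocot tree, so they are distinct. Their entries are positive and at most the $(R+2)$-nd Fibonacci number. That number is at most $1.62^{R+1}$, which is less than $p$ for large $p$. Consequently the points
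$$t_{\omega,i}=b_\omega+\sigma\cdot i\qquad(\omega\in\{1,2\}^R,\ i\in Q_L)$$
are uniform and pairwise independent.

**Algorithm 1: EstimatePeaks$(x,k,K,\eta)$**

1. Construct the sets $A_j$ and $\Gamma_j$ as in Section 6.1.
2. Draw $\sigma$, a state $(b,d_1,d_2)$ and a base $s_*$, all uniform and independent.
3. For each $j\in\{1,\dots,J\}$, start two systems of lists.
   - The *direct* system has $(C,\Gamma,\rho,D)=(C_j,A_j,r_j\tau,r_j^{200})$ and state $(b,d_1,d_2)$. Start it by Lemma 6.4, at the least power-of-two radius with $h\ge r_j^{802}$.
   - The *sum* system has $(C,\Gamma,\rho,D)=(C_j',\Gamma_j,\tau,r_j^{10})$ and state $(b+s_*,d_1,d_2)$. Start its four windows by Lemma 6.5, at the least power-of-two radius with $h\ge r_j^{42}$.
4. In each system, use steps to double the radius of all four windows until it is $2L$.
5. Sample each index of the window $(s_*,L)$ independently with probability $8\ln(1/\eta)/(\tau B)$. The sampled indices whose points lie in $A_J$ are the *seeds*.
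6. For each of $\Theta(D_J^2\eta^{-8}\log p)$ independent uniform words $\omega$, do the following.
   - Walk every system along $\omega$ at radius $2L$.
   - Collect each $i\in Q_L$ that lies in a final direct list, or for which $i+i'$ lies in a final sum list for some seed $i'$.
   - Let $P_\omega$ consist of the collected $i$ with $t_{\omega,i}\in A_J\setminus A_0$. If $|P_\omega|>D_J\tau B/\eta^4$, replace it by the empty set.
7. Return $A=A_J$ and the average $z$, over the sampled words, of
$$z_\omega(f)=\frac1B\sum_{i\in P_\omega}x(t_{\omega,i})\,\overline{\chi_f(t_{\omega,i})} .$$

**Proposition 6.6.** Let $p\ge(kK/\eta)^{c_2}$ be prime, where $c_2$ is a large absolute constant. Using $O(k\eta^{-5})+(K\log p/\eta)^{O(1)}$ samples, we can find a vector $z$ and a set $A$ such that, with probability $0.99$:

1. $|x(t)|^2\le2k\|x\|^2/K$ for every $t\notin A$;
2. $\|(z-\widehat{x1_A})_S\|_2=O(\eta)\|x\|$ for every set $S$ of size at most $k$.

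Membership in $A$ costs two samples. The time is $k(K\log p/\eta)^{O(1)}$, plus $(K\log p/\eta)^{O(1)}$ for each requested entry of $z$.

*Proof.* If $D_J\tau>1/4$, then $k<4D_J$. In that case take $A=\mathbb Z_p$, and estimate every coefficient within $\eta\|x\|/\sqrt k$ by Fact 5.1(d).

Otherwise run Algorithm 1. The size of $p$ ensures $p>32L^2$, $p\tau\ge2$ and $p^{-1/8}\le\eta^2$. Claim 1 follows from (3). For claim 2, note that steps 1–5 determine $P_\omega$ for every word, whether or not it is sampled.

**The lists are complete.** Let $\mathcal E$ be the event that all lists are complete after step 4. A system of level $j$ starts successfully except with probability $O(1/r_j)$. During the doubling $h$ grows geometrically, so the failure probabilities in Lemma 6.3 also sum to $O(1/r_j)$. Hence $\Pr[\mathcal E]\ge0.999$.

Fix a word $\omega$. Let $\mathcal E_\omega$ be the event that the conclusion of Lemma 6.3 holds at every step of every walk along $\omega$, and that $|A_J[b_\omega,L]|\le D_J\tau B/\eta^4$. Every state on the walk is uniform. By (3) and (6),
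$$\Pr[\overline{\mathcal E_\omega}]\le O\big(RJD_J^2/\sqrt{\tau B}\big)+4\eta^4=O(\eta^4).$$
On $\mathcal E\cap\mathcal E_\omega$, all final lists are complete and $P_\omega$ is not discarded.

**Little energy is missed.** Let $G=A_J\setminus(A_0\cup I)$. By (3), $|x|^2\le1/\tau$ outside $A_0$. Define
$$\Xi_\omega=\frac1B\sum_{i\in Q_L\setminus P_\omega}|x(t_{\omega,i})|^2\,1_G(t_{\omega,i}).$$
We claim that
$$\mathbb E[1_{\mathcal E}\,\Xi_\omega]=O(\eta^2). \tag{7}$$

By pairwise independence, $\mathbb E\,\Xi_\omega^2\le1+1/(\tau B)\le2$. By Cauchy–Schwarz, the complement of $\mathcal E_\omega$ therefore contributes $O(\eta^2)$.

On $\mathcal E\cap\mathcal E_\omega$, the direct list of level $j$ omits at most $\sqrt{8r_j\tau B}$ indices of $C_j$. Over all levels, these contribute at most $J\sqrt{8r_J/(\tau B)}\le\eta^2$.

Every other point $t\in G$ lies in $N_j\setminus(A_{j-1}\cup I_j)$ for some $j$. Condition on $t_{\omega,i}=t$. The points $a_{i'}=s_*+\sigma\cdot i'$, for $i'\in Q_L$, remain uniform and pairwise independent. Since $t$ is not isolated, at least $\tau B/2$ of them satisfy $a_{i'}\in A_j$ and $t+a_{i'}\in C_j'$, except with probability $4/(\tau B)$.

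The point $t+a_{i'}$ has index $i+i'$ in the final window of the sum system, whose base is $b_\omega+s_*$. A complete list omits at most $\sqrt{8\tau B}\le\tau B/4$ of these indices. The coins in step 5 are independent of the lists. So they miss all the remaining $i'$ with probability at most $\eta^2$. Averaging over $t$ with weight $|x(t)|^2$ proves (7).

**The average over all words.** Put
$$\theta(t)=\frac{p}{2^RB}\,\#\{(\omega,i):\ i\in P_\omega,\ t_{\omega,i}=t\}.$$
Define $\theta_0\ge\theta$ in the same way, with $Q_L$ in place of $P_\omega$. The average of $z_\omega$ over all words is $\widehat{x\theta}$. By pairwise independence,
$$\mathbb E|\theta_0(t)-1|^2\le p/2^R\le\eta^4\qquad\text{for every }t. \tag{8}$$

Let $\psi=(1-\theta)_+$, which takes values in $[0,1]$. Since $\theta$ vanishes outside $A$,
$$x1_A-x\theta=x\psi1_{A_0}+x\psi1_I+x\psi1_G-x(\theta-1)_+ .$$
We bound the spectrum of each term on an arbitrary set of size at most $k$.

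- The first term gives $O(\sqrt{k\tau})=O(\eta)$, by Fact 5.1(a) and (3).
- The second gives at most $k^{1/4}\|w1_I\|_U=O(\eta)$, by Fact 5.1(a), Fact 5.1(b) and Lemma 6.2.
- For the third, use $\psi^2\le\psi\le(\theta_0-\theta)+|\theta_0-1|$. The mean over $t$ of $|x|^21_G(\theta_0-\theta)$ is the average of $\Xi_\omega$ over all words. By (7) and (8), $\mathbb E[1_{\mathcal E}\|x\psi1_G\|^2]=O(\eta^2)$.
- The fourth is dominated by $|x||\theta_0-1|$. Its expected squared norm is at most $\eta^4$, by (8).

By Markov's inequality, with probability $0.997$ we have $\|(\widehat{x1_A}-\widehat{x\theta})_S\|_2=O(\eta)$ for all $S$ of size at most $k$ simultaneously.

**The sampled words.** We always have $|z_\omega(f)|\le D_J\eta^{-4}\sqrt\tau$. By Hoeffding's inequality and a union bound over $f$, with probability $0.999$ we have $\|z-\widehat{x\theta}\|_\infty\le\sqrt\tau$. This adds at most $\eta^2$ on any set of size $k$, and claim 2 follows.

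**Sample complexity.** In expectation, the sampling in steps 1, 3 and 5 costs
$$O\Big(\frac1\tau+\sum_j\frac{\log r_j}{r_j\tau}+\frac{\log(1/\eta)}\tau\Big)=O(k\eta^{-5}).$$
Every other test is determined by at most three indices from sets of the form $A_J[s,4L]$ or $\Gamma_j[s,4L]$, where the base $s$ is uniform. Each such set has expected size $O(D_J^2\tau B)=(K\log p/\eta)^{O(1)}$. The number of bases visited and the number of steps are also $(K\log p/\eta)^{O(1)}$.

By Markov's inequality, the stated budgets hold with probability $0.999$. We abort if they are exceeded. The total failure probability is less than $0.01$. ∎

### 6.4 Main result

We now return to $\mathbb Z_n$. To apply Proposition 6.6, choose a sufficiently large prime $p=(nK/\eta)^{\Theta(1)}$ and pass to the signal $X$ of Lemma 5.2. The error in that lemma is then at most $\eta\|x\|/\sqrt k$ per coefficient.

**Proof of Theorem 3.3.** Let $\eta$ be a small constant multiple of $\epsilon$. Apply Proposition 6.6 to $X$, with $K/\eta^2$ in place of $K$.

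Let $E$ be the norm of $x$ outside its $\lfloor Kn/k\rfloor$ largest entries. Those entries lift to a set of measure at most $2K/k$. By claim 1, $\|X1_{\bar A}\|=O(E+\eta\|x\|)$.

Put $z'_f=z_f/\gamma_f$ for $-n/2<f\le n/2$. By claim 2, there is $\lambda=O(E+\eta\|x\|)$ such that $\|(z'-\hat x)_S\|_2\le\lambda$ for every set $S$ of size at most $k$.

Let $S'$ and $S$ index the $k$ largest entries of $z'$ and $\hat x$ respectively, and output $x'=z'_{S'}$. Since $\|z'_{S\setminus S'}\|_2\le\|z'_{S'\setminus S}\|_2$, we have $\|\hat x_{S\setminus S'}\|_2\le\|\hat x_{S'\setminus S}\|_2+2\lambda$. Hence $\|x'-\hat x\|_2\le\mathrm{Err}(\hat x,k)+3\lambda$. ∎

**Lemma 6.7.** Let $\phi_1,\dots,\phi_M$ be known functions on $\mathbb Z_n$, each with at most $k$ frequencies. With probability $0.98$, we can estimate every $\langle x,\phi_a\rangle$ within $\eta\|x\|\|\phi_a\|$, using $O(k\eta^{-5})+(\log(nM)/\eta)^{O(1)}$ samples.

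*Proof.* Assume $\|\phi_a\|=1$. Define $\Phi_a$ on $\mathbb Z_p$ by dividing the coefficient of $\phi_a$ at each $-n/2<f\le n/2$ by $\overline{\gamma_f}$. Then $\|\Phi_a\|\le\pi/2$, and $\langle X,\Phi_a\rangle$ is within $O(\eta)\|x\|$ of $\langle x,\phi_a\rangle$.

Apply Proposition 6.6 with $K=\log_2(2M)$. Claim 2 gives every $\langle X1_A,\Phi_a\rangle$ within $O(\eta)\|x\|$.

By claim 1, the value of $X1_{\bar A}\overline{\Phi_a}$ at a uniform point has second moment $O(k\|x\|^2/K)$. By Fact 5.1(d) and a union bound, $O(k/\eta^2+K)$ uniform samples give all the inner products $\langle X1_{\bar A},\Phi_a\rangle$ within $\eta\|x\|$. Finally, rescale $\eta$ by a constant. ∎

Write $\mathrm{opt}=\min_{S\in\mathcal F}\|\hat x_{\bar S}\|_2^2$. Call a function *admissible* if its spectrum lies in a member of $\mathcal F$.

**Lemma 6.8.** Given an admissible $y$, we can find an admissible $y'$ at the cost stated in Lemma 6.7, such that with probability $0.97$
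$$\|x-y'\|^2\le\mathrm{opt}+13\eta\|x-y\|^2,\qquad\|y'-y\|\le3\|x-y\| .$$

*Proof.* Put $u=x-y$, so that $\mathrm{opt}\le\|u\|^2$. Let $\tilde u$ be the empirical spectrum of $u$ on $\lceil100k/\eta^2\rceil$ uniform points. For $S\in\mathcal F$, define $y_S$ by $\widehat{y_S}=(\hat y+\tilde u)_S$.

Let $S^*$ be an optimal set. Each entry of $\tilde u$ is unbiased, with variance at most $\eta^2\|u\|^2/(100k)$. So with probability $0.99$,
$$\|x-y_{S^*}\|^2\le\mathrm{opt}+\eta^2\|u\|^2 .$$

The functions $\phi_S=y_S-y$ have at most $2k$ frequencies, and
$$\|x-y_S\|^2-\|u\|^2=\|\phi_S\|^2-2\,\mathrm{Re}\langle u,\phi_S\rangle .$$
Lemma 6.7, applied to $u$, estimates the right side within $2\eta\|u\|\|\phi_S\|$. Call this estimate the *score* of $y_S$, and give $y$ the score zero. Let $y'$ have the least score.

A nonpositive score forces $\|y'-y\|\le2(1+\eta)\|u\|\le3\|u\|$. Also $\|\phi_{S^*}\|\le3\|u\|$, by the triangle inequality. So the scores of $y'$ and $y_{S^*}$ each have error at most $6\eta\|u\|^2$, and the lemma follows. ∎

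**Proof of Theorem 3.2.** Start from $y=0$ and perform $\lceil\log_2(1/\delta)\rceil$ rounds. In each round, apply Lemma 6.8 with $\eta=1/100$ to get a proposal $y'$.

**Checking a proposal.** Put $u=x-y$ and $\phi=y'-y$, and suppose $\phi\ne0$. If $t$ is drawn with probability proportional to $|\phi(t)|^2$, then $\|\phi\|^2u(t)/\phi(t)$ has mean $\langle u,\phi\rangle$ and second moment at most $\|u\|^2\|\phi\|^2$. The average of $\eta^{-2}$ copies therefore has error $\xi\|u\|\|\phi\|$, where $\xi\ge0$ and $\mathbb E\xi^2\le\eta^2$. Compute the score of $y'$ from this fresh estimate, and replace $y$ by $y'$ only if that score is nonpositive.

Acceptance forces $\|\phi\|\le2(1+\xi)\|u\|$. So the new squared error is always at most $(1+4\xi+4\xi^2)\|u\|^2$. When Lemma 6.8 succeeds, the new squared error is at most $\mathrm{opt}+(13\eta+6\xi)\|u\|^2$, whether or not we accept. Its expectation is thus at most
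$$\mathrm{opt}+\big(19\eta+0.03(1+8\eta)\big)\|u\|^2\le\mathrm{opt}+\tfrac12\|u\|^2 .$$

**Final error.** After all rounds, $\mathbb E\|x-y\|^2\le2\,\mathrm{opt}+\delta\|x\|^2$. With probability $0.99$, the squared error is at most $200\,\mathrm{opt}+100\delta\|x\|^2$. Apply Lemma 6.8 once more with $\eta=\epsilon/2600$, and output the spectrum of the result. Its squared error is at most $(1+\epsilon)\mathrm{opt}+\delta\|x\|^2$, with overall probability at least $0.96$.

**Complexity.** There are $O(\log(1/\delta))$ calls with constant $\eta$ and one call with $\eta=\Theta(\epsilon)$. This gives the stated number of samples. Each call takes time polynomial in $n$, $M$ and $1/\eta$. ∎

### 6.5 Lower bounds

Take $\epsilon=\delta=1/100$ and $k\mid n$. Even for $M=1$, $\Omega(k)$ samples are needed. A $k$-periodic signal with random signs has a known spectral support of size $k$, and the signs on unread residue classes cannot be predicted.

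The next proposition shows that adaptivity and the cyclic group both matter. Part 1 is a simple form of the argument in [CKSZ17].

**Proposition 6.9.**

1. Let $k\mid n$ and $16\le M\le n/k$. For some family of size $M$, every nonadaptive algorithm for Definition 3.1 needs $\Omega(k\log M)$ samples. The same bound holds for the guarantee of Theorem 3.3 with $K=1$.
2. Let $k=2^r\ge8$. For the Fourier transform on $\mathbb F_2^{d+r}$ and some family of size $M=k^d$, every adaptive algorithm needs $\Omega(k\log M/\log k)$ samples.

*Proof.* **Part 1.** Use the sets $f+(n/k)\mathbb Z_n$ for $0\le f<M$. Choose $f$ and $a\in\mathbb Z_k$ uniformly, and let
$$x(t)=\sqrt k\,(\chi_f(t)+g_t)\,1[t\equiv a\bmod k],$$
where the $g_t$ are independent complex Gaussians of variance $10^{-4}$. This signal is supported on $n/k$ entries.

Given $a$, the $M$ noiseless signals are orthonormal. The noise has norm at most $0.1$ with probability $0.99$. So an output meeting either guarantee identifies $f$ with probability at least $0.89$.

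Among $m$ nonadaptive samples, $m/k$ hit the support on average. Each hit carries $O(1)$ bits about $f$, by the capacity bound for the Gaussian channel. Fano's inequality gives $m=\Omega(k\log M)$.

**Part 2.** Let $x$ be the indicator of the graph of a uniform linear map $\mathbb F_2^d\to\mathbb F_2^r$. It has exactly $k$ frequencies. Two such signals are at distance at least $\|x\|$, so a correct output identifies the map.

Fix the coins of the algorithm. We may assume it never reads a point in the span of its earlier positive points. It then receives at most $d$ positive answers. With $m\ge d$ samples, there are at most $(em/d)^d$ transcripts. This number must be at least $0.9k^d$, so $m=\Omega(kd)$. ∎

## 7 Conclusion

At constant accuracy, Fourier set query on a cyclic group takes $O(k)$ adaptive samples even when the set is only known to lie in a family with $\log(nM)\le k^c$. This matches the cost when the set is given. The reason is that every peak that affects a sparse spectrum can be generated, by additions, from a few others.

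Several questions remain open in this work. Our exponent $c$ is small, and we do not know whether $O(k+\log M)$ samples suffice for all $M$. The factors $\epsilon^{-5}$ and $\log(1/\delta)$ are worse than the $1/\epsilon$ that suffices for a known set. Finally, the algorithm of Theorem 3.2 enumerates the family, and it would be useful to avoid this for natural families.
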